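# Price systems for markets with transaction costs and the number of linear pieces of the value function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under proportional transaction costs, the super-replication price of a claim is the value of a control problem for price systems, and the value function is piecewise linear in the shadow price (Chiang, Shiu and Sheu (2006)). We ask how many pieces it can have. The market has one stock, constant costs and equally spaced log returns, which includes every binomial model. For claims that depend only on the terminal price, we prove that the number of pieces is bounded independently of the claim and the maturity. When the spread is at or above an explicit threshold, kinks occur only at terminal bid and ask prices. Below the threshold, Euclid's algorithm gives the exact maximum and also the least volatile price system. For path-dependent claims, the maximum is unbounded exactly when the log returns are incommensurable and the spread is at or above the threshold. It then grows linearly with the maturity.

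## 1. Introduction

Super-replication under proportional transaction costs has a dual description, due to Kusuoka [6]. The least cost of delivering a portfolio $Y=(Y^0,Y^1)$ of bond and stock at time $T$ is

$$\pi^*(Y)=\sup E_Q[Y^0+A_TY^1]. \tag{1.1}$$

Here $(Q,A)$ runs over the price systems, that is, $A$ is a $Q$-martingale that stays between the bid and the ask. Chiang, Shiu and Sheu [5] treat (1.1) in the binomial model as a control problem with state $A$. They observe that its value function $W_k(S,A)$ is piecewise linear in $A$, and they ask how to compute it.

Our question is how many linear pieces this function can have. The pieces are the extreme points of the set of super-replicating portfolios. Their number also governs the cost of the dynamic programming.

For sufficiently small costs, replication is optimal [1] and there is one piece. For arbitrary costs, models with one and two periods are analysed in [4], and recursive algorithms for any maturity are given in [9], [8] and [7]. Each kink is a bid or ask price of a later node, so there is an evident bound of order $T$. If the log returns are commensurable, the same observation gives a constant bound. We know of no earlier general bound that is independent of $T$, and of no earlier exact count.

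We state the answer here for the binomial model. Let $u,d$ be the returns and let $\lambda_0,\lambda_1$ be the costs of buying and selling. Put

$$a=\log u,\qquad b=-\log d,\qquad L=a+b,\qquad w=\log\frac{1+\lambda_0}{1-\lambda_1}.$$

Let $g$ be the greatest common divisor of $a$ and $b$, with $g=0$ if $a/b$ is irrational. Since prices are discounted, $g=0$ is the typical case even for a Cox–Ross–Rubinstein tree, once the interest rate is not zero.

* If $w\ge L-g$ and $Y$ depends only on the terminal price, every kink is a bid or ask price of time $T$. There are at most $\lceil 2w/L\rceil+1$ pieces (Theorems 4 and 5).
* If $w<L-g$, run Euclid's algorithm on $(a,b)$ until both numbers are below $L-w$. This produces two integers $r,s$. The maximal number of pieces is $r+s-1$, except at countably many spreads where it is $\max\{r,s\}-1$ (Theorem 7).

So for claims on the terminal price the number of pieces is bounded in each market. The bound is far from monotone in the costs. If $g=0$, it tends to infinity as $w\uparrow L$ and drops to $2$ at $w=L$. If $g=0$ and $w\ge L$, path-dependent claims do attain the order $T$.

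Sections 2 and 3 set up the market, which may be multinomial, and find all value functions of path-dependent claims. Section 4 treats wide spreads and Section 5 narrow spreads. Section 6 identifies the price system that is optimal for all concave claims when the spread is narrow. It extends the Markov chain that Boyle and Vorst [2] use for a short call under small costs.

## 2. Recombining market with one stock

The bond price is $1$. Fix $L>0$ and an integer $m\ge1$. In each period the stock price is multiplied by one of

$$d,\ de^{L},\ \dots,\ de^{mL}=u,\qquad 0<d<1<u,$$

and every path has positive probability. The binomial model is the case $m=1$.

The node $(k,j)$ has price $S_{k,j}=S_0d^ke^{jL}$ and successors $(k+1,j),\dots,(k+1,j+m)$. The tree consists of the nodes with $0\le j\le mk$ and $0\le k\le T$. It is convenient to use the notation for all $j\in\mathbb Z$.

Let $\lambda_0>0$ and $0<\lambda_1<1$. At each time $0,\dots,T$ the stock is sold at the bid and bought at the ask,

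$$S^-_{k,j}=(1-\lambda_1)S_{k,j},\qquad S^+_{k,j}=(1+\lambda_0)S_{k,j}.$$

A *quote* is a bid or an ask of some node. Put

$$I_{k,j}=[S^-_{k,j},S^+_{k,j}],\qquad J_{k,j}=[dS^-_{k,j},uS^+_{k,j}].$$

Thus $J_{k,j}$ is the convex hull of the intervals of the successors, and it contains $I_{k,j}$ in its interior.

A claim $Y=(Y^0,Y^1)$ is an $\mathbb R^2$-valued function of the path. It is *path-independent* if it is a function of the terminal price. Its price $\pi^*(Y)$ is the least initial cash from which a self-financing strategy ends with at least $Y^0$ bonds and $Y^1$ shares on every path.

Let $-b\le0<a$ be the two consecutive log returns around zero, so that $a+b=L$. Let $g$ be the largest number of which $a$ and $b$ are both integer multiples, with $g=0$ if there is none. Put

$$w=\log\frac{1+\lambda_0}{1-\lambda_1},\qquad \delta=L-w.$$

**Definition.** The spread is *wide* if $w\ge L-g$, and *narrow* if $w<L-g$.

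If $w\ge L$, the intervals $I_{k,j}$, $j\in\mathbb Z$, cover $(0,\infty)$. If $w<L$, they are separated by open intervals, which we call the *gaps* of time $k$. In that case define the *phase* of a price $A$ at time $k$ by

$$x_k(A)=\big(\log(A/S^-_{0,0})+kb\big)\bmod L\ \in[0,L).$$

At time $k$ the bids of that time have phase $0$, the asks have phase $w$, and the gaps consist of the prices with phase in $(w,L)$. Also,

$$x_{k-1}(A)\equiv x_k(A)+a,\qquad x_{k+1}(A)\equiv x_k(A)+b \pmod L. \tag{2.1}$$

## 3. Price systems and the value function

**Definition.** A price system is a probability $Q$ on the paths together with a $Q$-martingale $(A_k)$ such that $A_k$ lies in the interval $I$ of the node visited at time $k$.

In the notation of [5], $\rho^0=dQ/dP$ and $\rho^1=\rho^0A_T$, where $P$ is the reference probability. We allow $\rho^0$ to vanish. This does not change (1.1), because $(\rho^0,\rho^1)$ can be mixed with the strictly positive pair given by an equivalent martingale measure.

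Let $\nu$ be a path from the root up to some time $k$. Write $I_\nu,J_\nu,S^\pm_\nu$ for the data of its last node. For $A\in I_\nu$, let $W_\nu(A)$ be the maximum of $E_Q[Y^0+A_TY^1]$ over the price systems that start from $\nu$ with $A_k=A$.

**Theorem 1** ([6], [5], [9]). *Let $W_0$ be the value function at the root. Then $\pi^*(Y)=\max_{I_{0,0}}W_0$. At time $T$ we have $W_\nu(A)=Y^0(\nu)+AY^1(\nu)$. At earlier times,*

$$W_\nu=\hat W_\nu\quad\text{on }I_\nu, \tag{3.1}$$

*where $\hat W_\nu$ is the least concave function on $J_\nu$ with $\hat W_\nu\ge W_{\nu'}$ on $I_{\nu'}$ for every successor $\nu'$.*

The first statement is the duality (1.1). The recursion comes from conditioning on the next step.

All these functions are concave and piecewise linear. A *kink* is an interior point of the domain where the slope changes. A *vertex* is a kink or an end point of the domain. The graph of $\hat W_\nu$ is the upper hull of the finitely many points $(A,W_{\nu'}(A))$ with $A$ a vertex of $W_{\nu'}$. This gives the following property.

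**(V)** Each vertex $A$ of $\hat W_\nu$ is a vertex of $W_{\nu'}$ for some successor $\nu'$ with $W_{\nu'}(A)=\hat W_\nu(A)$.

By induction, all vertices of all the functions $W_\nu$ and $\hat W_\nu$ are quotes.

For a path-independent claim the functions depend only on the last node. We then write $W_{k,j}$ and $\hat W_{k,j}$, and we put $\varphi_j=W_{T,j}$.

**Definition.** $N_T$ is the largest number of linear pieces of $W_0$ over path-independent claims of maturity $T$. $M_T$ is the largest number over all claims of maturity $T$.

By scaling, the same numbers apply at any node with $T$ periods left.

**Remark.** Apply Theorem 1 to $Y-y$. An initial portfolio $y=(y^0,y^1)$ super-replicates $Y$ if and only if $y^0+Ay^1\ge W_0(A)$ on $I_{0,0}$. The extreme points of this set of portfolios are the coefficient pairs of the linear pieces of $W_0$.

We first find the value functions of general claims. Let $K_\nu$ consist of the prices $A$ with the following property. There is a path starting at the last node of $\nu$, possibly of length zero, such that $A$ lies in the interval of each of its nodes and is a quote of its last node. At time $T$ we have $K_\nu=\{S^-_\nu,S^+_\nu\}$, and at earlier times

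$$K_\nu=\{S^-_\nu,S^+_\nu\}\cup\Big(I_\nu\cap\bigcup_{\nu'}K_{\nu'}\Big). \tag{3.2}$$

Write $K_0$ for the set at the root.

**Theorem 2.** *As $Y$ runs over all claims, $W_\nu$ runs over all concave piecewise linear functions on $I_\nu$ with vertices in $K_\nu$. In particular, $M_T=|K_0|-1$.*

*Proof.* By (V), (3.2) and backward induction, the vertices of $W_\nu$ lie in $K_\nu$.

The converse is clear at time $T$. At an earlier time, let $\psi$ be concave and piecewise linear on $I_\nu$, with vertices in $K_\nu$. Extend its first and last pieces to $J_\nu$. For each successor $\nu'$, let $\psi_{\nu'}$ be the linear interpolation of $\psi$ at the points of $K_{\nu'}$. It is concave and not larger than $\psi$.

A claim can be chosen separately on the continuations of the different $\nu'$. By induction we can therefore arrange that $W_{\nu'}=\psi_{\nu'}$ for all $\nu'$. Then $\hat W_\nu\le\psi$. Equality holds at the ends of $J_\nu$ and, by (3.2), at each kink of $\psi$. Concavity gives $\hat W_\nu=\psi$. □

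## 4. Wide spread: only terminal quotes are kinks

In this section $w\ge L-g$.

**Lemma 3.** *Let $(t,i)$ be a descendant of $(k,j)$ with $t>k$, and let $A\in J_{k,j}\cap I_{t,i}$ be a quote of any node. Then there is a path from $(k,j)$ to $(t,i)$ such that $A$ lies in the interval of every node after the first. For a path-independent claim it follows that*

$$\hat W_{k,j}(A)\ge W_{t,i}(A). \tag{4.1}$$

*Proof.* First, a quote never lies in a gap of any time. For $w\ge L$ there are no gaps. For $L-g\le w<L$, all phases of quotes lie in $g\mathbb Z$ or in $w+g\mathbb Z$. The interval $(w,L)$ has length at most $g$ and has one end in each of these progressions, so it meets neither.

We use induction on $t-k$. The case $t=k+1$ is trivial. Otherwise put $n=t-k-1$ and consider three nonempty intervals of integers,

$$C_1=[j,j+m],\qquad C_2=[i-mn,i],\qquad C_3=\{l:A\in I_{k+1,l}\}.$$

The first indexes the successors of $(k,j)$. The second indexes the nodes of time $k+1$ from which $(t,i)$ can be reached. They intersect because $(t,i)$ is a descendant of $(k,j)$.

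Both quotes of $(k+1,l)$ increase with $l$. Hence $C_3$ meets every integer interval $[l_1,l_2]$ with $S^-_{k+1,l_1}\le A\le S^+_{k+1,l_2}$. This applies to $C_1$ because $A\in J_{k,j}$. It applies to $C_2$ because

$$S^-_{k+1,i-mn}=u^{-n}S^-_{t,i}\le A\le d^{-n}S^+_{t,i}=S^+_{k+1,i}.$$

Three intervals that meet pairwise have a common point $l$. Take $(k+1,l)$ as the next node. Since $A\in I_{k+1,l}\subset J_{k+1,l}$, the induction hypothesis completes the path.

Applying Theorem 1 at each step of this path gives (4.1). Path independence is used here: the function reached at $(t,i)$ does not depend on the path chosen. □

**Theorem 4.** *Assume that the spread is wide and $Y$ is path-independent. If $A$ is a kink of $W_{k,j}$, then $A$ is a quote of a terminal descendant $(T,i)$ of $(k,j)$ with $W_{k,j}(A)=\varphi_i(A)$.*

*Proof.* Consider the descendants $(t,i)$ of $(k,j)$, $t>k$, such that

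$$A\text{ is a vertex of }W_{t,i}\quad\text{and}\quad W_{t,i}(A)=W_{k,j}(A).$$

By (V) there is at least one. Choose one with $t$ maximal. If $t=T$ we are done, so suppose that $t<T$ and put $h=\hat W_{t,i}$.

By (V) and maximality, $A$ is not a kink of $h$. Since it is a vertex of $W_{t,i}$, it is an end point of $I_{t,i}$. Let $P<A<R$ be the vertices of $h$ next to $A$. They are quotes, and $h$ is affine on $[P,R]$.

Suppose that $A=S^+_{t,i}$. Then

$$A<R\le uA<uS^+_{k,j},$$

so $R\in J_{k,j}$. By (V), $h(R)=W_{t+1,i'}(R)$ for some successor $(t+1,i')$ of $(t,i)$. Lemma 3 gives

$$\hat W_{k,j}(R)\ge h(R). \tag{4.2}$$

Next put $P'=\max\{P,S^-_{t,i},S^-_{k,j}\}$. This is a quote in $I_{k,j}\cap I_{t,i}$, and $P'<A$ because $A$ is interior to $I_{k,j}$. Lemma 3 gives

$$\hat W_{k,j}(P')\ge W_{t,i}(P')=h(P'). \tag{4.3}$$

The function $\hat W_{k,j}-h$ is concave on $[P',R]$. It is nonnegative at both ends by (4.2) and (4.3), and it vanishes at the interior point $A$. So it vanishes on $[P',R]$, and $A$ is not a kink of $W_{k,j}$. This is a contradiction.

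If $A=S^-_{t,i}$, then $P\ge dA>dS^-_{k,j}$. The same argument applies on $[P,R']$ with $R'=\min\{R,S^+_{t,i},S^+_{k,j}\}$. □

**Remark.** Theorem 4 and (4.1) show that $W_{k,j}$ is determined by the payoff and two numbers, its values at the bid and at the ask. Its graph is the upper hull of these two end points and of the points $(A,\varphi_i(A))$, where $A\in I_{k,j}$ is a quote of a terminal descendant $(T,i)$.

**Theorem 5.** *Assume that the spread is wide.*

*(a) $N_T-1$ is the number of distinct terminal quotes of the tree in the interior of $I_{0,0}$. Hence*

$$N_T\le\lceil 2w/L\rceil+1\quad\text{if }w/L\notin\mathbb Z,\qquad N_T\le w/L+1\quad\text{if }w/L\in\mathbb Z. \tag{4.4}$$

*If $g=0$, equality holds for infinitely many $T$.*

*(b) If $g>0$, then $M_T\le 2w/g+1$. If $g=0$, then*

$$\lim_{T\to\infty}\frac{M_T}{T}=\begin{cases}2w/L,& w\notin a\mathbb Z+b\mathbb Z,\\ w/L,& w\in a\mathbb Z+b\mathbb Z.\end{cases}$$

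*Proof.* (a) By Theorem 4 no other point can be a kink. For the converse, let $\varphi_i$ be the chord of the logarithm on $I_{T,i}$. Then $W_0\le\log$ by Jensen's inequality. By (4.1), equality holds at each terminal quote of the tree in $I_{0,0}$. An affine function cannot touch a strictly concave function from below at an interior point. So all these quotes in the interior of $I_{0,0}$ are kinks.

The numbers $z_i=\log(S_{T,i}/S_0)$ lie in the progression $-Tb+L\mathbb Z$. The bid of $(T,i)$ is interior to $I_{0,0}$ when $0<z_i<w$, and the ask is interior when $-w<z_i<0$. An open interval of length $2w$ contains at most $\lceil 2w/L\rceil$ points of the progression. If $w/L\notin\mathbb Z$, no terminal bid equals a terminal ask. If $w/L\in\mathbb Z$, the logarithms of all terminal quotes lie in one progression of step $L$, so at most $w/L$ quotes are interior. This proves (4.4).

For large $T$, all points of the progression in $[-w,w]$ come from nodes of the tree. Each bound is then attained when $Tb\bmod L$ lies in a certain nonempty open set. If $g=0$, this happens infinitely often.

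(b) By Lemma 3, $K_0$ is the set of all quotes of the tree that lie in $I_{0,0}$. If $g>0$, the numbers $\log(A/S^-_{0,0})$ with $A\in K_0$ lie in $[0,w]\cap(g\mathbb Z\cup(w+g\mathbb Z))$. Thus $|K_0|\le 2w/g+2$.

Let $g=0$. Then different nodes have different bids. For large $t$, the number of bids of time $t$ in $I_{0,0}$ is $|(-tb+L\mathbb Z)\cap[0,w]|$. Since $tb\bmod L$ is equidistributed, $K_0$ contains $wT/L+o(T)$ bids. In the same way it contains $wT/L+o(T)$ asks.

If $w\notin a\mathbb Z+b\mathbb Z$, no bid is an ask. Otherwise $w\equiv nb\pmod L$ for some integer $n$, and the asks of time $t$ are bids of time $t-n$. Then all but a bounded number of the asks in $K_0$ have already been counted as bids. Theorem 2 completes the proof. □

## 5. Narrow spread: Euclid's algorithm

In this section and the next, $w<L-g$. Equivalently, $\delta>g$. In particular $b>0$.

Start from $(\alpha,r)=(a,1)$ and $(\beta,s)=(b,1)$. As long as $\max\{\alpha,\beta\}\ge\delta$, repeat the following step.

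**(E)** If $\alpha>\beta$, replace $(\alpha,r)$ by $(\alpha-\beta,r+s)$. If $\beta>\alpha$, replace $(\beta,s)$ by $(\beta-\alpha,r+s)$.

Without the stopping rule, $(\alpha,\beta)$ would reach $(g,g)$ if $g>0$, and would tend to $(0,0)$ if $g=0$. Since $\delta>g$, the algorithm stops. From now on $\alpha,\beta,r,s$ denote the final values, so that $0<\alpha,\beta<\delta$.

The next lemma is classical in the theory of the three gap theorem; see [10]. We include a proof.

**Lemma 6.** *The integers $r,s$ are coprime, and $s\alpha+r\beta=L$. The least $n\ge1$ with $na\bmod L\in(0,\delta)$ is $r$, and $ra\bmod L=\alpha$. The least $n\ge1$ with $nb\bmod L\in(0,\delta)$ is $s$, and $sb\bmod L=\beta$.*

*Proof.* Consider the lattice

$$\Gamma=\{(n,x)\in\mathbb Z\times\mathbb R:\ x\equiv na \pmod L\}.$$

At the start, $(r,\alpha)$ and $(s,-\beta)$ form a basis of $\Gamma$. Each step replaces one of these vectors by their sum, so they remain a basis with the same determinant. This gives the coprimality, the identity and the two congruences.

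It remains to prove minimality. For $r=1$ there is nothing to prove. Otherwise let $\alpha',\beta',r',s'$ be the values just before the last change of $r$. Then $\alpha'\ge\delta$ and $r=r'+s'$. Let $(n,x)\in\Gamma$ with $n\ge1$ and $0<x<\delta$, and write

$$n=ir'+ls',\qquad x=i\alpha'-l\beta',\qquad i,l\in\mathbb Z.$$

If $i\le0$, then $l>0$ and $x<0$. So $i\ge1$. If $l\le0$, then $x\ge\alpha'\ge\delta$. So $l\ge1$, and therefore $n\ge r$. The argument for $s$ is symmetric. □

For a concave function $f$ on $(0,\infty)$, let $\Pi_kf$ be obtained by replacing $f$ with its chord on each gap of time $k$. This is the balayage operation familiar from [3], and it preserves concavity. Put

$$f_T=\Pi_Tf,\qquad f_k=\Pi_kf_{k+1}\quad(k<T). \tag{5.1}$$

Call a path-independent claim *concave* if there is a concave $f$ with $\varphi_j=f$ on $I_{T,j}$ for all $j$. For such a claim,

$$W_{k,j}=f_k\quad\text{on }I_{k,j}. \tag{5.2}$$

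Indeed, assume (5.2) at time $k+1$. Since $f_{k+1}$ is concave, and affine on the gaps of time $k+1$, we get $\hat W_{k,j}=f_{k+1}$ on $J_{k,j}$. Also $f_{k+1}=f_k$ on $I_{k,j}$.

**Theorem 7.** *Assume that the spread is narrow, and put*

$$N=\begin{cases}r+s-1,&\alpha+\beta\ne\delta,\\ \max\{r,s\}-1,&\alpha+\beta=\delta.\end{cases}$$

*Then $N_T\le M_T\le N$ for all $T$, and $N_T=M_T=N$ for $T\ge rs$. Moreover, $N\ge L/\delta-1$.*

*Proof.* Consider the rotation $x\mapsto x+a\bmod L$. By Lemma 6, the orbit of $0$ first enters $(w,L)$ after $s$ steps, at the point $L-\beta$. The orbit of $w$ first enters it after $r$ steps, at the point $w+\alpha$. Let

$$X=\{ia\bmod L:0\le i<s\}\cup\{(w+ia)\bmod L:0\le i<r\}\subset[0,w].$$

Neither list has a repetition, since otherwise that orbit would never enter $(w,L)$. If the lists have a common point, the two orbits enter $(w,L)$ at the same point, and so $\alpha+\beta=\delta$. Conversely, if $\alpha+\beta=\delta$, the shorter list is the tail of the longer one, because the rotation is injective. In both cases $|X|=N+1$.

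*Upper bound.* Let $A\in K_0$. For some $t$ its phase $x_t(A)$ is $0$ or $w$, and its phases at times $t-1,\dots,0$ lie in $[0,w]$. By (2.1), $x_0(A)\in X$. The map $x_0$ is injective on $I_{0,0}$. So $|K_0|\le N+1$, and Theorem 2 gives $M_T\le N$.

*Lower bound.* Let $f$ be the linear interpolation of the logarithm at the points $S^\pm_{T,j}$, $j\in\mathbb Z$. It is affine on each $I_{T,j}$, so it defines a concave claim. Its kinks are the prices with phase $0$ or $w$ at time $T$.

We follow the kinks through (5.1). If a gap of time $k$ contains no kink of $f_{k+1}$, then $\Pi_k$ changes nothing there. If it contains one, the slope of the chord lies strictly between the first and last slopes of $f_{k+1}$ in the gap. The kinks inside the gap then disappear, and both ends of the gap become kinks. Kinks outside the gaps are kept.

The set of kinks of $f_k$ is invariant under multiplication by $e^L$. Let $X_k$ be its set of phases at time $k$. Then $X_T=\{0,w\}$. To obtain $X_k$, rotate $X_{k+1}$ by $a$ and replace any point in $(w,L)$ by the pair $\{0,w\}$.

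Call $t\in\{0,\dots,T\}$ a *renewal* if $\{0,w\}\subset X_{T-t}$. Then $0$ is a renewal. If $t$ is a renewal, so are $t+r$ and $t+s$, as long as they do not exceed $T$. Since $r$ and $s$ are coprime, every integer from $(r-1)(s-1)$ to $T$ is a renewal.

Let $T\ge rs$. Then $T-i$ is a renewal for $0\le i<\max\{r,s\}$, that is, $\{0,w\}\subset X_i$. Rotating these points $i$ times shows that $X\subset X_0$. By (5.2), $W_0$ has at least $|X|-2$ kinks. Hence $N_T\ge N$.

Finally, $L=s\alpha+r\beta$ is less than $(r+s)\delta$. If $\alpha+\beta=\delta$, it is at most $\max\{r,s\}\delta$. So $N+1\ge L/\delta$. □

**Corollary 8.** *Consider any market of Section 2, with wide or narrow spread.*

*(a) $\sup_TN_T<\infty$. For a path-independent claim, the recursion (3.1) computes all value functions and $\pi^*(Y)$ exactly in $O(T^2)$ arithmetic operations. The constant depends only on the market.*

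*(b) $\sup_TM_T=\infty$ if and only if $g=0$ and $w\ge L$.*

*(c) If $g=0$, then $\sup_TN_T\to\infty$ as $w\uparrow L$, while $\sup_TN_T=2$ for $w=L$.*

*Proof.* There are $O(T^2)$ nodes, and at each of them (3.1) requires the upper hull of at most $(m+1)(1+\sup_TN_T)$ points. The rest follows from Theorems 5 and 7. □

**Example.** Take the binomial model with $u=1.3$ and $d=0.9$, as in [1], and $\lambda_0=\lambda_1=\lambda$. Here $g=0$.

| $\lambda$ | 0.05 | 0.10 | 0.15 | 0.18 | 0.19 |
|---|---|---|---|---|---|
| $(r,s)$ | (1, 1) | (2, 1) | (3, 4) | (171, 7) | wide spread |
| $\sup_TN_T$ | 1 | 2 | 6 | 177 | 4 |
| $\sup_TM_T$ | 1 | 2 | 6 | 177 | $\infty$ |

## 6. Narrow spread: the least volatile price system

The maximum in Theorem 7 is attained by a concave claim. All concave claims have the same optimal control, which we now describe.

**Definition.** The *lazy* price system starts from a given $A_0\in I_{0,0}$ and moves as follows. If $A_k$ lies in the interval of a successor, the stock moves to that successor with probability one and $A_{k+1}=A_k$. Otherwise $A_k$ lies in the gap between two successors. Then the stock moves to one of these two, and $A_{k+1}$ is the corresponding end of the gap, with the probabilities that make $A$ a martingale.

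We write $E^*$ for expectation under this system.

**Theorem 9.** *Assume that the spread is narrow.*

*(a) For every $T$, every concave $f$ on $(0,\infty)$ and every price system $(Q,A)$ with the same $A_0$,*

$$E_Q[f(A_T)]\le E^*[f(A_T)]=f_0(A_0).$$

*In particular, $W_0(A_0)=E^*[f(A_T)]$ for a concave claim.*

*(b) After it is at a bid, the lazy system next changes $A$ exactly $r$ periods later. It then multiplies $A$ by $e^{\alpha-\delta}$ and lands on an ask with probability $p$. Otherwise it multiplies $A$ by $e^\alpha$ and lands on a bid.*

*After it is at an ask, it next changes $A$ exactly $s$ periods later. It then multiplies $A$ by $e^{\delta-\beta}$ and lands on a bid with probability $q$. Otherwise it multiplies $A$ by $e^{-\beta}$ and lands on an ask. Here*

$$p=\frac{1-e^{-\alpha}}{1-e^{-\delta}},\qquad q=\frac{e^\beta-1}{e^\delta-1}. \tag{6.1}$$

*Proof.* (a) In any price system, $A_k$ avoids the gaps of time $k$. Hence $f_T(A_T)=f(A_T)$, and by Jensen's inequality

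$$E_Q[f_{k+1}(A_{k+1})\mid\mathcal F_k]\le f_{k+1}(A_k)=f_k(A_k),$$

where $\mathcal F_k$ is generated by the path up to time $k$. For the lazy system equality holds, because $f_{k+1}$ is affine on each gap of time $k+1$.

(b) While $A$ is constant, its phase advances by $b$ in each period. By Lemma 6, from phase $0$ it first falls in $(w,L)$ after $r$ periods, at $L-\alpha$. From phase $w$ it first does so after $s$ periods, at $w+\beta$. The ends of the gap correspond to $w$ and $L$, which gives the four factors. The martingale condition gives (6.1). □

**Remark.** A short call with delivery and strike $K$ is the claim $Y=(K,-1)\mathbf 1_{\{S_T>K\}}$. If $K$ is not interior to a terminal bid–ask interval, this claim is concave, with $f(A)=-(A-K)^+$. For $w<\min\{a,b\}$ the algorithm (E) makes no step, and (b) is the two-state chain of [2]. For every other narrow spread a chain of the same form applies, with returns $e^\alpha,e^{-\beta}$ in place of $e^a,e^{-b}$ and with holding times $r,s$.

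The threshold between narrow and wide spreads can also be seen in prices.

**Corollary 10.** *Let $Y=(\log S_T,0)$. If the spread is narrow, then as $T\to\infty$,*

$$\pi^*(Y)=-\Lambda T+O(1),\qquad \Lambda=\frac{p\beta-q\alpha}{qr+ps}>0.$$

*If the spread is wide, then $\pi^*(Y)=O(1)$.*

*Proof.* Since $|\log S_T-\log A_T|\le w$, it is enough to estimate $\max E_Q[\log A_T]$.

Let the spread be wide. By Jensen's inequality the maximum is at most $\log S^+_{0,0}$. The quote $S^-_{0,0}$ never lies in a gap, so there is a price system with $A$ constant and equal to it. This gives the lower bound $\log S^-_{0,0}$.

Let the spread be narrow, and take $f=\log$ in Theorem 9. The function $f_0$ is nondecreasing and satisfies $f_0(e^LA)=f_0(A)+L$, since each $\Pi_k$ preserves these properties. So it varies by at most $L$ on $I_{0,0}$, and we may start the lazy system at the bid.

By the definition of $\Lambda$, there is a constant $c$ with

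$$\alpha-p\delta+\Lambda r+pc=0,\qquad -\beta+q\delta+\Lambda s-qc=0.$$

By Theorem 9(b), the process

$$\log A_k+\Lambda k+c\,\mathbf 1_{\{A_k\text{ is the current ask}\}},$$

observed at time $0$ and at the successive changes of $A$, is a martingale. Continue the system beyond $T$ and stop it at the first change at or after $T$. This happens by time $T+\max\{r,s\}$, and $\log A$ then differs from $\log A_T$ by less than $\delta$. Optional stopping gives $E^*[\log A_T]=-\Lambda T+O(1)$.

Finally, strict convexity of the exponential gives $p>\alpha/\delta$ and $q<\beta/\delta$. Hence $\Lambda>0$. □
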